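# When Set Decoding of Randomly Labeled LDPC Codes Achieves the Capacity of the $q$-ary Partial Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the limits of iterative set decoding over the $q$-ary partial erasure channel (QPEC), which with probability $\varepsilon$ replaces a symbol by a set of $M$ candidates. We consider the largest design rate that this decoder supports on GF($q$) codes with independent uniform edge labels, where the Tanner graph and the number of iterations are unrestricted. We prove that this rate equals the channel capacity if and only if $M=q$, or $M=2$ and $q$ is even. For $M=2$ we determine it over every field. It is $1-\varepsilon/N(q)$, where $N(q)$ is an explicit constant defined by random subset sums. For all $q$ and $M$, we construct codes that lose less than one nat per parity check. Finally, we extend the converse to arbitrary parity-check matrices, redundant rows included, when $q/2<M<q$ and $M$ is coprime to $q$. For $q=3$ and $M=2$, the best rate of any linear code under set decoding is exactly $1-2\varepsilon/3$.

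## I. Introduction

A multi-level memory cell is read by a series of measurements. When the series is cut short, the reader is left with a few possible levels. Cohen and Cassuto [1] modeled this situation by the *$q$-ary partial erasure channel* (QPEC) and showed that its capacity is $1-\varepsilon\log_qM$. They also proposed a decoder for GF($q$) low-density parity-check (LDPC) codes whose messages are sets of symbols, with sumsets computed at check nodes and intersections at variable nodes. We call it the *set decoder*. They approximated its density evolution and used the approximation to optimize degree distributions.

The optimized codes remain below capacity, and it is natural to ask whether the codes or the decoder are responsible. For $M=q$, the set decoder is the usual erasure decoder, which achieves capacity [3]. Cohen, Raviv and Cassuto [2] achieved capacity with the set decoder on certain channels whose outputs are cosets of a fixed subgroup. Lyu and He [7] proved threshold saturation over GF($q$) for full belief propagation. For $M<q$, these results give no upper bound on the set decoder other than the capacity, and the threshold bounds of [1] concern one ensemble at a time.

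In this work, we answer the question for all $q$ and $M$, over all Tanner graphs with the random edge labels used in [1]. Apart from full erasures, capacity is achieved exactly when $M=2$ and $q$ is even. In every other case there is a gap that no choice of degrees, coupling or number of iterations can close. We find the gap exactly for $M=2$, and bound it by one nat per check for every $M$.

Our constructions use spatial coupling [4], with continuous positions as in [5], [8]. Their analysis recasts the area and potential arguments of [5], [6] as mass transport [9] on a random tree. For $M=2$ density evolution is scalar, which is the setting of [5], [6]. For larger $M$ it is not, and we use an inequality in place of a potential function. Our converse for $M=2$ is a counterpart of the area bound of [10] that holds on every finite graph. The general converse starts from Gallager's observation that biased syndromes cost rate [11], [12]. His bound vanishes as the check degrees grow, so we look for the bias along the run of the decoder, where it does not depend on the degrees.

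Section II gives the model and the main results. Section III proves the converse for $M=2$, and Section IV constructs the codes. The gap to capacity is established in Section V, and Section VI concludes.

## II. Set Decoding over the QPEC

### A. Channel model and decoder

Let $F=\mathrm{GF}(q)$ have characteristic $p$, and write $F^*=F\setminus\{0\}$. Fix $2\le M\le q$ and $0<\varepsilon\le1$. On input $x$, the QPEC outputs $\{x\}$ with probability $1-\varepsilon$. Otherwise the symbol is *erased*, and the output is a uniformly random $M$-subset of $F$ containing $x$. The capacity is $C=1-\varepsilon\log_qM$ [1].

A Tanner graph is a simple bipartite graph with $n$ variable nodes and $m$ check nodes. Its design rate is $1-m/n$. The edge labels $h_{cv}\in F^*$ form the parity-check matrix $\mathbf H$. We allow check $c$ to have an arbitrary syndrome $\sigma_c=\sum_vh_{cv}x_v$, known to the decoder. Starting from the channel outputs $Y_v$, the set decoder iterates

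$$
\mathrm{CTV}_{c\to v}=h_{cv}^{-1}\Big(\sigma_c-\sum_{u\in\mathcal N(c)\setminus v}h_{cu}\mathrm{VTC}_{u\to c}\Big),\qquad
\mathrm{VTC}_{v\to c}=Y_v\cap\bigcap_{c'\in\mathcal N(v)\setminus c}\mathrm{CTV}_{c'\to v}
$$

until nothing changes. Sums of sets are sumsets, and the empty sum is $\{0\}$. The *decision set* of $v$ is the intersection of $Y_v$ with all incoming messages. The node is *resolved* if this set is a singleton. We denote by $U$ the number of unresolved nodes.

Translating the input translates all the messages, so the law of $U$ does not depend on the input. We use the all-zero input in Sections III and IV, and a uniform input in Section V.

A family of sets $D_v\subseteq Y_v$ is *consistent* if, on every edge,

$$h_{cv}D_v\subseteq\sigma_c-\sum_{u\in\mathcal N(c)\setminus v}h_{cu}D_u .$$

This is arc consistency in the sense of [13].

**Lemma 1.** *(Decision sets)* The decision sets form the largest consistent family.

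**Proof.** If $(D_v)$ is consistent, then by induction every message on an edge at $v$ contains $D_v$. Conversely, let $z_v$ lie in the decision set of $v$, and let $c\in\mathcal N(v)$. There is a solution $(z_u)$ of check $c$ that extends $z_v$ and has $z_u\in\mathrm{VTC}_{u\to c}$ for all $u\in\mathcal N(c)$. The same solution shows that $z_u\in\mathrm{CTV}_{c\to u}$, so each $z_u$ lies in its decision set. ∎

### B. The set-decoding capacity

Let the labels be independent and uniform on $F^*$. A rate $R$ is *achievable* if some sequence of Tanner graphs with $n\to\infty$ satisfies $\liminf(1-m/n)\ge R$ and $\mathbb EU/n\to0$. The *set-decoding capacity* $C_{\rm set}$ is the supremum of the achievable rates. Clearly $C_{\rm set}\le C$.

Let $b_0,b_1,\dots$ be independent and uniform on $F^*$, and define

$$
S_k=\{0,b_1\}+\dots+\{0,b_k\},\qquad \psi_k=\Pr(b_0\notin S_k),\qquad N(q)=\sum_{k\ge0}\psi_k .
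$$

**Theorem 2.** *(Set-decoding capacity for $M=2$)* If $M=2$, then
$$C_{\rm set}=1-\frac{\varepsilon}{N(q)}.$$
Moreover, every Tanner graph with independent uniform labels satisfies $\mathbb EU\ge\varepsilon n-N(q)\,m$.

**Theorem 3.** *(When capacity is achieved)* We have $C_{\rm set}=C$ if $M=q$, or if $M=2$ and $q$ is even. In all other cases there is $\zeta=\zeta(q,M)>0$ such that $C_{\rm set}\le C-\zeta\varepsilon$ for every $\varepsilon$.

**Theorem 4.** *(Less than one nat is lost per check)* For all $q$, $M$ and $\varepsilon$,
$$C_{\rm set}\ge1-\frac{\varepsilon\ln M}{\ln q-1+1/q}.$$

The next theorem makes no assumption on the labels and bounds the true rate.

**Theorem 5.** *(Arbitrary parity-check matrices)* Let $\mathbf H$ be any matrix over $F$ with $n$ columns, rank $r$ and any number of rows.

1. If $q=3$ and $M=2$, then $r\ge\frac23(\varepsilon n-\mathbb EU)$.
2. If $q/2<M<q$ and $p\nmid M$, then $r\ge(\log_qM+\zeta')(\varepsilon n-\mathbb EU)$ for some $\zeta'=\zeta'(q,M)>0$.

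For $M=2$, capacity corresponds to $\log_2q$ resolved symbols per check. The following lemma, proved in Appendix A, compares this number with $N(q)$.

**Lemma 6.** *(Behaviour of $N(q)$)* The series $N(q)$ converges, and $N(q)=\log_2q$ when $q$ is even. As $q\to\infty$ through the primes,
$$N(q)=\log_2q+\frac12-\frac{\gamma}{\ln2}+\Omega(\log_2q)+o(1),$$
where $\gamma$ is Euler's constant and $\Omega$ is a periodic function with $|\Omega|<10^{-5}$.

Thus, for $M=2$, the best codes over a large prime field lose about $0.333$ bits per check. In particular, the loss in Theorem 4 cannot be replaced by one that tends to zero with $q$.

**Example 1.** For $q=3$ the nonzero $\psi_k$ are $1,\frac12$. For $q=5$ they are $1,\frac34,\frac38,\frac1{16}$, and for $q=7$ they are $1,\frac56,\frac59,\frac29,\frac1{27},\frac1{486}$.

| $q$ | 3 | 4 | 5 | 7 | 8 |
|---|---|---|---|---|---|
| $N(q)$ | $3/2$ | $2$ | $35/16$ | $644/243$ | $3$ |
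| $\log_2q-N(q)$ | $0.085$ | $0$ | $0.134$ | $0.157$ | $0$ |

For $q=3$, $M=2$ and a target threshold of $0.6$, the design in [1, Table I] has rate $0.576$, while $C\approx0.621$. By Theorems 2 and 5, the limit for all linear codes under set decoding is exactly $0.6$.

The upper bounds in Theorems 2 and 3 also apply to density-evolution thresholds under any other choice of labels. Indeed, on a tree all labels can be made equal to $1$ by scaling variables and checks, and the QPEC is invariant under scaling. Density evolution therefore does not depend on the labels.

## III. The Converse for $M=2$

In this section we prove the inequality in Theorem 2. Condition on the set $E$ of erased nodes and on their outputs $Y_v=\{0,z_v\}$. The elements $b_{cv}=h_{cv}z_v$ are independent and uniform on $F^*$.

For $W\subseteq E\cap\mathcal N(c)$, let $\mathrm{core}_c(W)$ be the union of all subsets of $W$ on which the $b_{cv}$ sum to zero. Note that

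$$\mathrm{core}_c(\mathrm{core}_c(W)\setminus v)=\mathrm{core}_c(W\setminus v).\tag{1}$$

Consider the following process. Each check holds a set $W_c$, initially $\mathrm{core}_c(E\cap\mathcal N(c))$. Every node dropped by an application of $\mathrm{core}_c$, including the initial one, is *marked* and *credited* to $c$. As long as some $W_c$ contains a marked node $v$, take the first such pair in a fixed order, *delete* $v$ from $W_c$, and apply $\mathrm{core}_c$ to what remains.

At the end, an unmarked erased node lies, at each of its checks, in a zero-sum set of unmarked nodes. Hence the family that equals $\{0\}$ at marked nodes and $Y_v$ elsewhere is consistent. By Lemma 1, $U$ is at least $|E|$ minus the total credit. It remains to show that each check has expected credit at most $N(q)$.

Fix $c$, let $d=|E\cap\mathcal N(c)|$, and condition on the labels of the other checks. The rest of the graph now acts as a deterministic rule, which chooses the next node to delete from the earlier values of $W_c$. Extend this rule to all histories so that it continues until $W_c$ is empty. This can only increase the credit.

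Suppose that the successive sizes of $W_c$ are $k_0>k_1>\dots>k_j=0$, so that the credit is $d-j$. The number of histories that obey the rule and have these sizes is

$$\binom d{k_0}\prod_{i=1}^j\binom{k_{i-1}-1}{k_i},$$

whatever the rule is. Any two histories with the same sizes differ by a permutation of the nodes. Since the $b_{cv}$ are exchangeable, their prescribed sequences of cores have the same probability. The law of the credit is therefore the same for all rules.

Number the nodes $1,\dots,d$, and use the rule that deletes the smallest node of $W_c$. By (1), node $i$ is credited exactly when $i\notin\mathrm{core}_c(\{i,\dots,d\})$. This event has probability $\psi_{d-i}$. The expected credit is thus $\sum_{k<d}\psi_k\le N(q)$, which gives $\mathbb EU\ge\varepsilon n-N(q)m$. ∎

## IV. Code Design using Spatial Coupling

### A. The ensemble and its tree

Fix $\mu,d,L>0$. Give $n$ variable nodes independent uniform positions $\xi_v\in(0,L]$. Give $\lceil\mu n(L+1)/L\rceil$ check nodes independent uniform positions in $[-\frac12,L+\frac12]$. Independently join each variable and check at distance at most $\frac12$ with probability $dL/n$. The design rate tends to $1-\mu(1+1/L)$.

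Consider also the following random tree. A variable has $\mathrm{Poisson}(\mu d)$ children, and a check has $\mathrm{Poisson}(d)$ children. Each child is displaced from its parent by an independent uniform amount in $[-\frac12,\frac12]$. Labels and channel outputs are independent as before. *Decoding with boundary $t$* means that the outputs at positions $\xi_v\le t$ are replaced by $\{0\}$. Let

$$\theta=\sup_t\ \Pr(\text{a root variable is never resolved with boundary }t).$$

By translation invariance, $\theta$ does not depend on the position of the root.

As $n\to\infty$, each fixed-depth neighbourhood of a random variable node converges in law to that of the tree with the variables outside $(0,L]$ removed. This is the standard branching-process approximation [15]. Removing a variable has the same effect as making it known, and smaller output sets can only help the decoder. Letting the depth grow, we obtain $\limsup_n\mathbb EU/n\le\theta$ for every $L$.

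It follows that **the rate $1-\mu$ is achievable whenever $\theta\to0$ as $d\to\infty$.** To see this, let $d$ and $L$ grow slowly with $n$, and choose graphs that are at least as good as the ensemble average.

**Lemma 7.** *(Counting edges from both ends)* Let $\kappa(v,c)\ge0$ be a measurable function of the tree with a distinguished edge, invariant under translation of all positions. Then
$$\mathbb E\sum_{c\in\mathcal N(v)}\kappa(v,c)=\mu\,\mathbb E\sum_{v\in\mathcal N(c)}\kappa(v,c),$$
where the tree is rooted at the variable $v$ on the left and at the check $c$ on the right.

**Proof.** Take an edge with a uniform displacement, and grow independent trees from its two ends. Let $\bar\kappa$ be the expectation of $\kappa$ on this edge. A Poisson process seen from one of its points is that point together with an independent copy of the process. Hence the two expected sums are $\mu d\bar\kappa$ and $d\bar\kappa$. ∎

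We regard the messages as functions of $t$. The messages entering the root come from independent subtrees, and each is shifted in $t$ by an independent displacement that has a density. A monotone function has countably many discontinuities. Therefore, almost surely, *no two of these messages have a common discontinuity, and none is discontinuous at the position of the root.*

### B. Achievability for $M=2$

Let $T_{v\to c}\in[-\infty,\xi_v]$ be the infimum of the boundaries for which $\mathrm{VTC}_{v\to c}$ eventually equals $\{0\}$. For an erased $v$, let $T_{c\to v}$ be the infimum of the boundaries for which $\mathrm{CTV}_{c\to v}$ eventually excludes $z_v$. Then $\Pr(T_{v\to c}>-\infty)=\theta$, and for erased $v$,

$$T_{v\to c}=\min\Big\{\xi_v,\ \min_{c'\ne c}T_{c'\to v}\Big\}.$$

Set $\kappa(v,c)=1$ if $v$ is erased and $T_{c\to v}<T_{v\to c}$, and $\kappa(v,c)=0$ otherwise. At most one edge of an erased variable has $\kappa=1$. The left side of Lemma 7 is therefore at most $\varepsilon$.

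At a root check, the number $J$ of finite incoming times is $\mathrm{Poisson}(d\theta)$. These times are distinct and independent of the labels of $c$. Suppose that $T_{v\to c}$ is finite and exactly $k$ incoming times are larger. For $t$ slightly below $T_{v\to c}$, exactly $k$ of the other incoming messages have two elements in the limit. Hence $\kappa(v,c)=1$ with conditional probability $\psi_k$, and Lemma 7 gives

$$\mu\,\mathbb E\sum_{k<J}\psi_k\le\varepsilon .$$

The left side tends to $\mu N(q)$ as $d\theta\to\infty$. If $\mu>\varepsilon/N(q)$, then $d\theta$ is bounded independently of $d$, so $\theta\to0$. Together with Section III, this proves Theorem 2. ∎

### C. Achievability for general $M$

We first bound the message cardinalities. Condition on the tree and the outputs, leaving the labels random. Put $\alpha_v(t)=(|Y_v|-1)\mathbf 1[\xi_v>t]$. Starting from $\beta\equiv1$, iterate

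$$
a_{v\to c}=\alpha_v\prod_{c'\ne c}\beta_{c'\to v},\qquad
\beta_{c\to v}=\frac{\min\{q,\ \prod_{u\ne v}(1+a_{u\to c})\}-1}{q-1}.\tag{2}
$$

By induction on the iteration,

$$\mathbb E|\mathrm{VTC}_{v\to c}|\le1+a_{v\to c},\qquad \Pr(z\in\mathrm{CTV}_{c\to v})\le\beta_{c\to v}\quad(z\ne0).$$

The induction uses three facts. Incoming messages are independent, a sumset is no larger than the product of the sizes of its summands, and the label $h_{cv}$ makes all nonzero $z$ equally likely to lie in $\mathrm{CTV}_{c\to v}$.

The iterates decrease to a solution of (2), whose components $a(t)$ and $\beta(t)$ are nonincreasing in $t$. A bar will denote the limit as $t\to-\infty$. We have $\theta\le\theta':=\mathbb E\bar a_{v\to c}$.

As $t$ runs from $+\infty$ to $-\infty$, the functions entering a node (including $\alpha_v$ at a variable) trace an increasing curve. Fill its jumps with straight segments. Only one coordinate moves along each segment, since there are no common discontinuities. Fill the planar curve $(a,\beta)=(a_{v\to c},\beta_{c\to v})$ of each edge in the same way. Equations (2) then map the curve of a node onto the curve of each of its edges, so an integral along an edge curve may be computed at either end. Define

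$$\kappa(v,c)=\int\frac{a\,d\beta}{1+a\beta}=\ln(1+\bar a\bar\beta)-\int\frac{\beta\,da}{1+a\beta}.\tag{3}$$

The first expression shows that $\kappa\ge0$. The second holds because $a=0$ for large $t$.

*Variable nodes.* The function $\ln(1+\alpha_v\prod_c\beta_{c\to v})$ grows by at most $\ln|Y_v|$ along the curve. Its partial derivative in $\beta_{c\to v}$ is $a/(1+a\beta)$, and its partial derivative in $\alpha_v$ is nonnegative. Hence $\sum_c\kappa(v,c)\le\ln|Y_v|$, and the left side of Lemma 7 is at most $\varepsilon\ln M$.

*Check nodes.* Put $P=\prod_v(1+a_{v\to c})$ and $P_v=P/(1+a_{v\to c})$. On the edge to $v$ we have $\beta\le1$ and $\beta\le P_v/q$. Therefore

$$\frac{\beta}{1+a\beta}\le\min\Big\{\frac1{1+a},\frac{P_v}q\Big\}=\frac{P_v}{\max\{P,q\}}.$$

Also $dP=\sum_vP_v\,da_{v\to c}$. If $\bar P\ge qM$, then $\bar\beta=1$ on every edge of $c$, and (3) gives

$$\sum_v\kappa(v,c)\ge\ln\bar P-\int_1^{\bar P}\frac{dP}{\max\{P,q\}}=\ln q-1+\frac1q .$$

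Lemma 7 now yields

$$\mu\,(\ln q-1+1/q)\Pr(\bar P\ge qM)\le\varepsilon\ln M.\tag{4}$$

We have $\bar P\ge\sum_v\bar a_{v\to c}$. This compound Poisson sum has mean $d\theta'$ and variance at most $Md\theta'$, so the probability in (4) tends to $1$ as $d\theta'\to\infty$. If $\mu(\ln q-1+1/q)>\varepsilon\ln M$, then $d\theta'$ is bounded and $\theta\to0$. This proves Theorem 4. ∎

The same rates can be approached with vanishing block failure probability. Append the checks of a regular graph that has arbitrarily small redundancy and no nonempty stopping set of size below $\lambda n$, for some $\lambda>0$ [14]. By Lemma 1, the unresolved nodes form a stopping set. The failure probability is thus at most $\mathbb EU/(\lambda n)$.

## V. The Gap to Capacity

The positive part of Theorem 3 follows from [3] for $M=q$, and from Theorem 2 and Lemma 6 for $M=2$ and even $q$. From now on we exclude these cases.

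Subgroups and cosets below are additive. Let $\mathrm{Tr}$ be the trace from $F$ to $\mathrm{GF}(p)$, and $\mathrm{Tr}_K$ the trace to a subfield $K$. We write

$$\chi(x)=e^{2\pi i\,\mathrm{Tr}(x)/p},\qquad \widehat S(h)=\sum_{x\in S}\chi(hx),\qquad V^\perp=\{h:\mathrm{Tr}(hV)=\{0\}\}.$$

### A. Revealing the syndromes

Let the input $X$ be uniform on $F^n$, and let $\sigma=\mathbf HX$. Given $Y$, the symbols $X_v$ are independent and uniform on the sets $Y_v$. We describe a *run* that reveals syndromes only when the decoder may need them.

A *state* consists of sets $D_v$, initially $Y_v$, and a list of *opened* checks with their syndromes, initially empty. A check $c$ is *active* if

$$\sum_{u\in\mathcal N(c)\setminus v}h_{cu}D_u\ne F\quad\text{for some }v\in\mathcal N(c).$$

In each step, open the first active unopened check. If there is none, take the first edge $(c,v)$ of an opened check at which consistency fails, and *cut* $D_v$ by removing the offending symbols. If neither step is possible, stop. The sets only shrink, so an active check stays active. The final family is consistent. By Lemma 1, every node resolved by the decoder ends with $|D_v|=1$.

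A variable is *pending* if $|D_v|>1$, and *fresh* if none of its checks is opened. Given $Y$, $\mathbf H$ and the state, the *posterior* law of $X$ is uniform on the words of $\prod_vY_v$ that satisfy the opened checks. It is supported in $\prod_vD_v$. Under this law, each fresh symbol is uniform on $Y_v$ and independent of all the other symbols.

After the run, open the remaining checks in a fixed order. Let $\Delta_c$ be $\ln q$ minus the posterior entropy of $\sigma_c$ just before $c$ is opened. The chain rule and the bound $H(X\mid Y,\mathbf H,\sigma)\le\mathbb EU\ln M$ give

$$m\ln q-\sum_c\mathbb E\Delta_c=H(\sigma\mid Y,\mathbf H)\ge(\varepsilon n-\mathbb EU)\ln M.\tag{5}$$

The *bias* of $c$ is $|\mathbb E\chi(\sigma_c)|$ under the posterior. By Pinsker's inequality, bias at least $\delta$ implies an entropy deficit of at least $\delta^2/2$. By concavity of entropy, the deficit is a nonnegative submartingale along the run. The next step is determined by the state, so optional stopping gives

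$$\mathbb E\Delta_c\ge\frac{\delta^2}2\Pr(c\text{ has bias at least }\delta\text{ in some state before it is opened}).\tag{6}$$

The *$c$-free run* is the run on the graph without $c$. It is independent of the labels of $c$, and the true run agrees with it until $c$ is opened. Let $k_c$ be the number of pending neighbours of $c$ when it is opened during the run, with $k_c=0$ if this never happens.

**Lemma 8.** *(Opened checks have few pending neighbours)* $\Pr(k_c\ge k)$ decays exponentially in $k$, with constants that depend only on $q$.

**Proof.** Consider the last state of the $c$-free run in which $c$ has at least $k$ pending neighbours. If $k_c\ge k$, this state exists and $c$ is active in it. Choose $k$ of these neighbours, and for each choose a nonzero difference $z_u\in D_u-D_u$. The elements $h_{cu}z_u$ are independent and uniform on $F^*$. Except with exponentially small probability, every element of $F^*$ occurs among them at least $p$ times. In that case, after any one neighbour is omitted, the sumset contains a translate of the sum of all cyclic subgroups of $F$. It therefore equals $F$, and $c$ is not active. ∎

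### B. Labels that produce a bias

We will show that many checks become biased before they are opened. The symbols at a check may be correlated in an arbitrary way, and the next lemma handles this.

**Lemma 9.** *(Choice of labels)* There is $\delta_0=\delta_0(q)\in(0,1]$ with the following property. Let $(Z_1,\dots,Z_k)$ be any random vector with values in $D_1\times\dots\times D_k$. Suppose that each set $\Lambda_i\subseteq F^*$ has one of two forms:

- (a) $\Lambda_i=F\setminus W^\perp$, where $W$ is a subgroup with $|W|>|D_i|$;
- (b) $\Lambda_i=\{h\}$, where $x\mapsto\chi(hx)$ is constant on $D_i$.

Then there are $g_i\in\Lambda_i$ such that $|\mathbb E\chi(\sum_ig_iZ_i)|\ge\delta_0^k$.

**Proof.** In case (a), consider a function supported on $D_i$ that is orthogonal to $\chi(h\,\cdot)$ for all $h\in\Lambda_i$. It is constant on the cosets of $W$, and since $|W|>|D_i|$ it is zero. These characters therefore span all functions on $D_i$.

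In both cases we can thus write $1=\sum_{h\in\Lambda_i}w_{i,h}\chi(hx)$ for $x\in D_i$. There are finitely many pairs $(D_i,\Lambda_i)$, so we may assume that $\sum_h|w_{i,h}|\le1/\delta_0$. Substituting $x=Z_i$, multiplying the $k$ identities and taking expectations proves the claim. ∎

The arithmetic of $q$ and $M$ enters through the following lemma, whose proof is given in Appendix B.

**Lemma 10.** *(Good output sets)* There are $j\in\{1,2\}$ and a family $\mathcal G$, containing a fraction $\varphi>(j-1)\log_qM$ of the $M$-subsets of $F$, with the following property. For all $G_1,\dots,G_j\in\mathcal G$ and every subfield $K$ with $|K|\le M$, there are $g_1,\dots,g_j\in F^*$ such that
$$\widehat{G_i}(g_i)\ne0\ \text{ for all }i,\qquad \mathrm{Tr}_K\Big(\sum_ig_iG_i\Big)=K.$$

Put $\omega=\varphi-(j-1)\log_qM>0$. Using Lemma 8, fix $k_1=k_1(q,M)\ge1$ such that

$$\mathbb E\big[k_c\mathbf 1(k_c>k_1)\big]\le\omega/8\tag{7}$$

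for every check of every graph. We call $c$ *loaded* if it is opened during the run, $k_c\le k_1$, and just before its opening it has at least $j$ fresh neighbours with outputs in $\mathcal G$.

**Lemma 11.** *(Entropy lost by loaded checks)* There is $\delta_1=\delta_1(q,M)>0$ such that $\mathbb E\Delta_c\ge\delta_1\Pr(c\text{ is loaded})$.

**Proof.** Put $k_2=q^2+2^q(k_1+2q+1)$ and $\delta=\delta_0^{k_2}\delta_*^2$, where $\delta_*$ is the least nonzero value of $|\widehat S(h)|/M$ over $M$-sets $S$ and $h\in F$.

Call state $t$ of the $c$-free run *critical* if $c$ has at most $k_2$ pending neighbours in it, and some choice of labels for $c$ has the following two properties:

1. If $t\ge1$, then $c$ is not active in state $t-1$.
2. The bias of $c$ in state $t$ is at least $\delta$.

Only the labels of neighbours pending in state $\max\{t-1,0\}$ affect these properties. A step changes at most one set, so there are at most $k_2+1$ such labels.

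Condition on $X$, $Y$ and the labels of the other checks, and suppose that a critical state $t$ exists. With probability at least $q^{-k_2-1}$, the true labels of $c$ have both properties. The true run then reaches state $t$ with $c$ unopened. By (6),

$$\mathbb E\Delta_c\ge\tfrac12\delta^2q^{-k_2-1}\Pr(\text{a critical state exists}).$$

It remains to show that a critical state exists whenever $c$ is loaded.

If $c$ has at most $k_2$ pending neighbours initially, then state $0$ is critical. This follows from Lemma 9 with $W=F$, because $M<q$. Otherwise there is a state $t_0\ge1$, before the opening of $c$, in which $c$ has exactly $k_2$ pending neighbours. We distinguish two cases.

*Case 1: At least $q(q-1)$ of their sets are not cosets.* From these nodes form $q$ groups of size $q-1$, and index the nodes of each group by $\eta\in F^*$. For such a node $u$, let $V_u$ be the subgroup generated by $D_u-D_u$, so that $|V_u|>|D_u|$. Apply Lemma 9(a) with $W=\eta V_u$ at a node of index $\eta$, and with $W=F$ at the other pending neighbours. We obtain labels $g_u$ that give bias at least $\delta$ and satisfy $\mathrm{Tr}(\eta g_uV_u)\ne\{0\}$ at each node of index $\eta$.

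Let $T=\sum g_uD_u$, summed over one group. No nonzero $\eta$ annihilates $T-T$, so $T-T$ generates $F$. Adding $T$ to a nonempty set $B\ne F$ therefore increases its size, since otherwise $B$ would be invariant under $T-T$. It follows that any $q-1$ groups have sumset $F$. Hence $c$ is inactive in state $t_0$, and so also in state $t_0-1$. State $t_0$ is critical.

*Case 2: Fewer than $q(q-1)$ of their sets are not cosets.* Let $v_1,\dots,v_j$ be fresh neighbours that witness that $c$ is loaded. There are fewer than $2^q$ subgroups. Hence there is a class $\mathcal C$ of $k_1+2q+1$ other pending neighbours whose sets are cosets of one subgroup $V$, with $2\le|V|\le M$.

Since $|\mathcal C|>k_1$, some node of $\mathcal C$ is cut after state $t_0$ and before $c$ is opened. Let $w$ be the first such node, and let $t$ be the state just after this cut. The set $K=\{\eta:\eta V\subseteq V\}$ is a subfield, and $V$ is a vector space over it. In particular, $|K|\le M$. We choose labels in state $t$ as follows.

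- The nodes $v_i$ receive the labels $g_i$ that Lemma 10 provides for $K$.
- Each nonzero $h\in V^\perp$ is given to two nodes of $\mathcal C\setminus w$. This is form (b) of Lemma 9.
- At $w$ we use form (a) with $W=V$, which is allowed because now $|D_w|<|V|$.
- At the remaining pending neighbours we use form (a) with $W=F$.

The symbols $X_{v_i}$ are independent of each other and of the rest. Lemmas 9 and 10 therefore give labels with bias at least $\delta$ in state $t$.

We verify that $c$ is inactive in state $t-1$. The subgroup $A=\sum_{h\in V^\perp}hV$ has $A^\perp=\{\eta:\eta V\subseteq V\}=K$, so $A=\ker\mathrm{Tr}_K$. Whichever neighbour is omitted, the remaining nodes of form (b) still sum to a coset of $A$. In addition, either $w$ remains or all the $v_i$ remain.

In state $t-1$, the set $D_w$ is a coset of $V$. Since $g_w\notin V^\perp$, the $K$-subspace $\mathrm{Tr}_K(g_wV)$ is nonzero and hence equals $K$. Also $\mathrm{Tr}_K(\sum_ig_iY_{v_i})=K$ by Lemma 10. In either event the sumset is $F$, so state $t$ is critical. ∎

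### C. Proof of Theorem 3

Consider graphs with $\mathbb EU=o(n)$. We may assume that $m\le(\log_qM+\omega/4)\varepsilon n$, since otherwise the desired bound already holds. In particular, $m\le2\varepsilon n$.

Every resolved node with output in $\mathcal G$ is a fresh pending neighbour of some check when that check is opened during the run. Counting these nodes check by check gives

$$\varphi\varepsilon n-\mathbb EU\le(j-1)m+k_1\sum_c\Pr(c\text{ is loaded})+\sum_c\mathbb E\big[k_c\mathbf 1(k_c>k_1)\big].$$

By (7) and the bounds on $m$,

$$\sum_c\Pr(c\text{ is loaded})\ge\frac{\omega\varepsilon n}{2k_1}-o(n).$$

Lemma 11 and (5) now give

$$m\ln q\ge\varepsilon n\Big(\ln M+\frac{\delta_1\omega}{2k_1}\Big)-o(n).$$

The theorem follows with $\zeta=\min\{\omega/4,\ \delta_1\omega/(2k_1\ln q)\}$. ∎

### D. Proof of Theorem 5

Perform the same run with the fixed matrix $\mathbf H$. As in (5), the syndromes opened during the run have total expected conditional entropy at least $(\varepsilon n-\mathbb EU)\ln M$. A row in the span of earlier opened rows contributes nothing. Thus at most $r$ rows contribute in any run.

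*Part 1.* Two $2$-subsets of GF(3) have sumset GF(3), so an active check has at most two pending neighbours. Identify each erased output set with GF(2). Opening a check either fixes its pending symbols or ties two of them by a bijection. Both conditions are affine over GF(2), so the posterior is always uniform on a binary affine space.

The pending symbols of a check being opened are therefore uniform on one, two or four points. With four points, the syndrome has probabilities $\frac12,\frac14,\frac14$. In every case its entropy is at most $\frac32$ bits, which proves the claim.

*Part 2.* Two $M$-sets have sumset $F$, so an active check has at most two fresh erased neighbours. If it has two, the contribution $Z$ of all its other neighbours must miss some value $z$. Then $\sum_{h\ne0}\mathbb E\chi(h(Z-z))=-1$, so $|\mathbb E\chi(hZ)|\ge1/(q-1)$ for some $h\ne0$.

Since $p\nmid M$, a sum of $M$ roots of unity of order dividing $p$ is nonzero. The two independent fresh symbols therefore keep $|\mathbb E\chi(h\sigma_c)|$ bounded away from zero. By Pinsker's inequality, the syndrome has entropy at most $\ln q-\delta'$, for some $\delta'=\delta'(q,M)>0$.

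A row with a fresh neighbour is independent of the earlier rows, so there are at most $r$ such rows. Each resolved erased node is fresh for one of them. With $e=\varepsilon n-\mathbb EU$, the expected number of rows with two fresh erased neighbours is thus at least $e-r$. We obtain $e\ln M\le r\ln q-\delta'(e-r)$, that is,

$$r\ge e\,\frac{\ln M+\delta'}{\ln q+\delta'}.$$

The fraction exceeds $\log_qM$ because $M<q$. ∎

## VI. Conclusion

This work determined the QPECs on which set decoding of randomly labeled GF($q$) codes achieves capacity, and found the optimal design rate for $M=2$ over every field. The answer depends on the additive structure of the field. With two candidates, nothing is lost in characteristic two, whereas about a third of a bit per check is lost over large prime fields. For every $q$ and $M$, spatial coupling keeps the loss below one nat per check.

Two questions remain open. For $3\le M<q$ we have not determined $C_{\rm set}$ exactly, and the constant $\zeta$ from our proof is very small. Also, outside the cases of Theorem 5, we have not excluded that redundant checks or specially chosen labels, used beyond the scope of density evolution, can exceed $C_{\rm set}$.

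## Appendix A: Proof of Lemma 6

Given $b_1,\dots,b_k$, let $\nu$ be the law of the sum of a uniformly random subset of them. For $h\ne0$,

$$\mathbb E|\widehat\nu(h)|^2=\Big(\frac{q-2}{2(q-1)}\Big)^k\le2^{-k}.$$

By Parseval's identity,

$$\frac{q-|S_k|}{q^2}\le\sum_x\Big(\nu(x)-\frac1q\Big)^2=\frac1q\sum_{h\ne0}|\widehat\nu(h)|^2 .$$

Since $\psi_k=\mathbb E(q-|S_k|)/(q-1)$ and $|S_k|\le2^k$, we obtain

$$1-2^k/q\le\psi_k\le q2^{-k}.\tag{8}$$

In particular, the series converges.

For even $q$, the set $S_k$ is the binary span of $b_1,\dots,b_k$. Then $\psi_k$ is the expected increase in dimension at step $k+1$, and these increases add up to $\log_2q$.

For prime $q$ we use a theorem of Erdős and Hall [16]. For $k=\log_2q+O(1)$ random elements of $\mathbb Z_q$, the number of residues that are not subset sums is $(1+o(1))qe^{-2^k/q}$ with probability tending to one. Excluding zero elements changes probabilities by $o(1)$. Bounding the remaining terms by (8), we get $N(q)=\sum_{k\ge0}e^{-2^k/q}+o(1)$. The lemma follows from the standard expansion [17]

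$$\sum_{k\ge0}e^{-2^k/q}=\log_2q+\frac12-\frac\gamma{\ln2}+\frac1{\ln2}\sum_{l\ne0}\Gamma\Big(\frac{2\pi il}{\ln2}\Big)e^{2\pi il\log_2q}+O(1/q),$$

together with the identity $|\Gamma(iy)|^2=\pi/(y\sinh\pi y)$. ∎

## Appendix B: Proof of Lemma 10

We build each $M$-set as $S=S'\cup\{y\}$, where $|S'|=M-1$. There are $q-M+1$ choices of $y$.

Let $K$ be a subfield of order $f$, and let $\Lambda\subseteq F^*$ be nonempty and closed under multiplication by $K^*$. Say that $y$ *fails* for $K$ if $\widehat S$ vanishes on $\Lambda$. We use two observations.

- (i) If $y$ fails and $h\in\Lambda$, then $\mathrm{Tr}_K(h\,\cdot)$ takes every value in $K$ equally often on $S$. This follows by Fourier inversion on $K$. In particular, $f\mid M$.
- (ii) If $|\Lambda|>q/f-1$, then at most one $y$ fails. Indeed, if $y\ne y'$ both fail, then $\chi(h(y-y'))=1$ on $\Lambda$. Closure under $K^*$ gives $\mathrm{Tr}_K(h(y-y'))=0$ on $\Lambda$, and this equation has only $q/f-1$ nonzero solutions.

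*Case 1: $M$ is not the order of a subfield.* We take $j=1$, so one good set suffices. Let $Z$ be a subgroup of the largest order not exceeding $M-1$, and choose $S'\supseteq Z$. Every subfield $K$ of order $f\le M$ has $f\le|Z|$. Put

$$\Lambda=\{h:\mathrm{Tr}_K(hZ)=K\}.$$

If a nonzero $h$ is not in $\Lambda$, then $\eta h\in Z^\perp$ for some $\eta\in K^*$. Hence

$$|\Lambda|\ge q-1-(f-1)(q/f-1)=q/f+f-2>q/f-1 .$$

By (i) and (ii), at most one $y$ fails for $K$, and none fails unless $f\mid q-M$. Distinct subfields have distinct orders, and $q-M$ has at most $q-M$ divisors. Some $y$ therefore fails for no $K$, and we take $\mathcal G=\{S'\cup\{y\}\}$.

*Case 2: $M=p^s$ is the order of a subfield.* Our standing assumptions give $M\ge3$ and $q\ge M^2$. We take $j=2$. Let $\mathcal G$ consist of the $M$-sets $S$ such that, for every subfield $K$ of order $f\le M$, some $h\in F^*$ satisfies

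$$\widehat S(h)\ne0\quad\text{and}\quad|\mathrm{Tr}_K(hS)|>f/2 .$$

Two subsets of $K$ of size greater than $f/2$ have sumset $K$. Since $\log_qM\le\frac12$, it suffices to show that $\varphi>\frac12$.

Fix any $S'$, and put $\Lambda=\{h:|\mathrm{Tr}_K(hS')|>f/2\}$. Let $Q(h)$ be the probability that two independent uniform points of $S'$ have the same image under $\mathrm{Tr}_K(h\,\cdot)$. For uniform $h\in F^*$, two distinct points collide with probability less than $1/f$. Therefore

$$\mathbb E[fQ(h)-1]<\frac{f-1}{M-1}.$$

The quantity $fQ(h)-1$ is always nonnegative, and it is at least $1$ outside $\Lambda$. Hence

$$\frac{|\Lambda|}{q-1}>1-\frac{f-1}{M-1}.$$

If $f<M$, then $f\le M/2$ and $|\Lambda|>(q-1)/2$. By (ii), at most one $y$ fails for $K$. There are at most $s-1$ such subfields.

If $f=M$, then $\Lambda$ is nonempty, and we fix $h\in\Lambda$. By (i), a failing $y$ makes $\mathrm{Tr}_K(h\,\cdot)$ bijective on $S$. This confines $y$ to one fibre, which has size $q/M$.

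Altogether, at most $q/M+s-1$ choices of $y$ give a set outside $\mathcal G$. Using $s\le M-2$, we have

$$q(1-2/M)\ge M^2-2M>3M-7\ge M+2s-3,$$

which is equivalent to $q/M+s-1<(q-M+1)/2$. Averaging over $S'$ gives $\varphi>\frac12$. ∎
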